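# Nonlinear coupling slows down deterministic derivative-free methods for second-order cone complementarity and saddle point problems

Claude

*Autonomous unpublished manuscript*

We study the second-order cone complementarity problem (SOCCP) whose mapping is the saddle field of a $\mu$-strongly convex–concave function, with smoothness constant $L$ in each of its two blocks and coupling constant $H$ between them. Put $\kappa=L/\mu$ and $h=H/\mu$. For unconstrained problems with bilinear coupling, the optimal number of evaluations per digit of accuracy is of order $\sqrt\kappa+h$. We show that, in high dimension, no deterministic method attains this order for general coupling. If $h$ and $\kappa/h$ exceed an absolute constant, a deterministic method that evaluates only the mapping needs $\Omega(\kappa^{1/3}h^{2/3})$ evaluations per digit. If $h$ exceeds an absolute constant and $h\le\kappa^{2/3}$, it needs $\Omega(\sqrt\kappa\,h^{1/4}/\log^2h)$, even when function values are also available. Both bounds hold for every product of second-order cones with an interior starting point, and for unconstrained problems. In particular, for $H=\sqrt{L\mu}$ the derivative-free lower bound rises from $\kappa^{1/2}$ to $\kappa^{2/3}$.

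**Keywords:** second-order cone complementarity problem; saddle point problem; derivative-free methods; linear convergence; lower complexity bounds

## 1. Introduction

Let $\mathcal K=\mathcal K_1\times\mathcal K_2$, where $\mathcal K_i\subseteq\mathbb R^{d_i}$ is a Cartesian product of second-order cones. The *second-order cone complementarity problem* (SOCCP) asks for $\zeta=(\xi,\eta)$ such that

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

We are concerned with mappings of the form

$$F(\xi,\eta)=\big(\nabla_\xi f(\xi,\eta),\,-\nabla_\eta f(\xi,\eta)\big), \tag{2}$$

for which (1) is the optimality system of $\min_{\xi\in\mathcal K_1}\max_{\eta\in\mathcal K_2}f(\xi,\eta)$. The function $f$ is $\mu$-strongly convex–concave. Each partial gradient is $L$-Lipschitz in its own block and $H$-Lipschitz in the other, where $\mu\le H\le L$. We write $\kappa:=L/\mu$ and $h:=H/\mu$.

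Using the merit function of Chen and Tseng [3], Pan and Chen [14] gave a descent method for the SOCCP that evaluates $F$ but not its Jacobian. For strongly monotone $F$, under some further assumptions, they obtained a linear rate that depends on the Cartesian structure of the problem. Their test mappings are block diagonal with symmetric positive semidefinite blocks, so each block is a separate convex minimization. It is natural to ask how fast any derivative-free method can be once such blocks interact. The class (2) is a basic setting for this question.

The known answers come from the study of unconstrained saddle point problems. Zhang, Hong and Zhang [18] and Ibrahim et al. [5] used quadratic functions to prove the lower bound

$$\Omega\big((\sqrt\kappa+h)\log(1/\epsilon)\big) \tag{3}$$

for relative accuracy $\epsilon$. This bound is attained when the coupling is bilinear [6,8,16], and related rates hold when a suitable decomposition of $F$ is supplied [4,9]. The methods in [7,11] allow general coupling but do not distinguish $H$ from $L$. Wang and Li [17] obtained the upper bound $\sqrt{\kappa h}\log(1/\epsilon)$, up to logarithmic factors in $\kappa$, and nearly matched (3) for quadratic $f$. Their work leaves open whether (3) can be attained in general. We know of no earlier lower bound for this class that exceeds (3).

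In this article, we answer the question in the negative for deterministic methods. In sufficiently high dimension, the factor $\sqrt\kappa+h$ in (3) can be replaced by

- $\kappa^{1/3}h^{2/3}$, if only $F$ is evaluated and $C_0\le h\le\kappa/C_0$ (Theorem 4.1);
- $\sqrt\kappa\,h^{1/4}/\log^2h$, if both $f$ and $F$ are evaluated and $C_0\le h\le\kappa^{2/3}$ (Theorem 5.1).

Here $C_0$ is an absolute constant. Thus, for $h=\kappa^\gamma$ with any fixed $0<\gamma<1$, general coupling is harder than bilinear coupling for deterministic derivative-free methods by a power of $\kappa$ (Corollary 6.1). Our bounds do not reach the upper bound of [17].

The proofs start from a bilinear chain, as in [18], and insert a copy of Nesterov's tridiagonal quadratic [13] between consecutive nodes. Such insertions have been used for non-convex problems [2,10]. The difficulty here is that the bilinear term reveals the next node at once, so a method can skip the inserted variables. We construct two nonlinear corrections that cancel this effect while preserving convexity–concavity, weak coupling and the solution.

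Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, whereas $C_0,C_1,\ldots$ are fixed. We write $A[u]:=u^TAu$, use subscripts for blocks of a Hessian, and mark directions with a dot. The symbol $\mathbf 1[\cdot]$ is the indicator of a condition.

## 2. Preliminaries

We first specify the problems and the methods.

**Definition 2.1** The class $\mathcal F(\mu,H,L)$ consists of the continuously differentiable functions $f:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ such that

(a) $f$ is $\mu$-strongly convex in $\xi$ and $\mu$-strongly concave in $\eta$;

(b) $\nabla_\xi f$ is $L$-Lipschitz in $\xi$ and $H$-Lipschitz in $\eta$;

(c) $\nabla_\eta f$ is $L$-Lipschitz in $\eta$ and $H$-Lipschitz in $\xi$.

For such $f$, the mapping (2) is strongly monotone with modulus $\mu$, so (1) has a unique solution $\zeta^*$.

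**Definition 2.2** A *deterministic method* is given $\mathcal K,\mu,H,L$ and a starting point $\bar\zeta$. It queries points $\zeta^0,\ldots,\zeta^{k-1}$ and returns a point $\zeta^k$, each point being an arbitrary function of the earlier answers. The method is *derivative-free* if the answer at $\zeta^r$ is $F(\zeta^r)$, and *first-order* if the answer is $(f(\zeta^r),F(\zeta^r))$.

The queries need not be feasible, and all other computation is free. In particular, the method of [14] is derivative-free in this sense.

We use two standard facts. First, a function with a Lipschitz gradient has a Hessian almost everywhere. By mollification, almost everywhere bounds on its blocks give the corresponding convexity and Lipschitz properties, and all Hessian bounds below are meant in this sense. Second, a function that is smooth off the origin and positively homogeneous of degree two has a Lipschitz gradient, which vanishes at the origin.

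We fix a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/4]$ and $\chi=0$ on $[1/2,\infty)$.

## 3. A chain function and some of its properties

Fix integers $n,\ell\ge1$ and reals $\Lambda,P\ge1$, $\tau>0$ and $0<\nu\le1/4$. Put $q:=1-\nu$. Let $z=(x,y)$, where $x=(x_0,\ldots,x_{n\ell})$ and $y=(y_0,\ldots,y_{n\ell})$. The *nodes* of $z$ and their increments are

$$Z_j=(t_j,s_j):=(x_{j\ell},y_{j\ell})\quad(0\le j\le n),\qquad (w_j,v_j):=Z_{j-1}-Z_j\quad(1\le j\le n).$$

Set $\bar x_i:=x_i$ if $\ell$ divides $i$, and $\bar x_i:=\sqrt\ell\,x_i$ otherwise. Define

$$S(x):=\frac{\Lambda\ell}{2}\sum_{i=1}^{n\ell}(\bar x_i-\bar x_{i-1})^2 .$$

Let $z^*=(x^*,y^*)$ be the point with $x^*=y^*$ and $t_j^*=\tau q^j$ for which $\bar x_i^*$ is affine in $i$ between consecutive nodes.

**Definition 3.1** A function $G(t,s)$ of the nodes is *admissible* if it has a Lipschitz gradient and

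(a) $\nabla G(t^*,s^*)=0$;

(b) $G_{tt}[\dot t]\ge-\frac12(\Lambda\|\dot w\|^2+\nu\|\dot t\|^2)$ and $G_{ss}[\dot s]\le\frac12(\Lambda\|\dot v\|^2+\nu\|\dot s\|^2)$ for all $\dot t,\dot s$, where $\dot w,\dot v$ are their increments;

(c) $\|G_{tt}\|\le\Lambda$, $\|G_{ss}\|\le\Lambda$ and $\|G_{ts}\|\le P$.

For admissible $G$, define

$$\Phi(t,s):=\sum_{j=1}^n w_js_j+G(t,s),$$

$$f_G(z):=S(x)-S(y)+\frac12\sum_{j=0}^n(\alpha_jt_j^2-\alpha_j's_j^2)+\Phi(t,s)+\gamma t_0+\gamma's_0. \tag{4}$$

Here $\alpha_j:=\nu+\Lambda\nu^2/q$ and $\alpha_j':=(\nu+\Lambda\nu^2)/q$ for $j<n$, while $\alpha_n:=1+\Lambda\nu/q$ and $\alpha_n':=(1+\Lambda)\nu/q$. All these numbers lie in $[\nu,2\Lambda]$. The constants $\gamma,\gamma'$ are chosen so that the derivatives of $f_G$ in $t_0$ and $s_0$ vanish at $z^*$. By Definition 3.1 (a), they do not depend on $G$.

Finally, let

$$V_r:=\{z:\ x_i=y_i=0\text{ for all }i\ge r\}.$$

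**Proposition 3.1** *Let $G$ be admissible. Then*

(a) *$f_G\in\mathcal F(\nu/6,\,3P,\,7\Lambda\ell^2)$;*

(b) *$\nabla f_G(z^*)=0$;*

(c) *if $z\in V_k$ and $n\ge2\lceil k/\ell\rceil$, then $\|z-z^*\|\ge\frac38e^{-2\nu k/\ell}\|z^*\|$;*

(d) *if $z\in V_r$ and $\partial\Phi/\partial Z_i=0$ at $z$ for all $i\ge\lceil r/\ell\rceil$, then $\nabla f_G(z)\in V_{r+1}$.*

*Proof* (a) Let $D_j$ be the sum of $(\bar x_i-\bar x_{i-1})^2$ over $(j-1)\ell<i\le j\ell$. The Cauchy–Schwarz inequality gives $w_j^2\le\ell D_j$, and also $\bar x_i^2\le2t_j^2+2\ell D_j$ for these $i$. Hence

$$\Lambda\|w\|^2\le2S(x)\le4\Lambda\ell^2\|x\|^2,\qquad \|x\|^2\le3\|t\|^2+4S(x)/\Lambda .$$

Together with Definition 3.1 (b), this yields

$$(f_G)_{xx}[\dot x]\ge S(\dot x)+\frac\nu2\|\dot t\|^2\ge\frac\nu6\|\dot x\|^2 .$$

Moreover, $\|(f_G)_{xx}\|\le4\Lambda\ell^2+2\Lambda+\Lambda$. The same bounds hold for $-(f_G)_{yy}$, and $\|(f_G)_{xy}\|\le2+P$.

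(b) At $z^*$, the derivatives in the variables between nodes vanish, since $\bar x^*$ is affine there. For $0<j<n$, the derivatives in $t_j$ and $s_j$ are

$$\Lambda(w_{j+1}-w_j)+\alpha_jt_j+s_{j+1}-s_j\quad\text{and}\quad-\Lambda(v_{j+1}-v_j)-\alpha_j's_j+w_j .$$

For $j=n$ they are $-\Lambda w_n+\alpha_nt_n-s_n$ and $\Lambda v_n-\alpha_n's_n+w_n$. All four expressions vanish when $t_j=s_j=\tau q^j$ and $w_j=v_j=\nu\tau q^{j-1}$.

(c) Put $j=\lceil k/\ell\rceil$ and $\Sigma=\sum_{i=0}^nq^{2i}$. Then $\|z^*\|^2\le4\tau^2\Sigma$. Since $Z_i=0$ for $i\ge j$ and $n\ge2j$,

$$\|z-z^*\|^2\ge2\tau^2\sum_{i=j}^nq^{2i}\ge\tau^2q^{2j}\Sigma .$$

It remains to note that $q^j\ge q^{1+k/\ell}\ge\frac34e^{-2\nu k/\ell}$.

(d) Apart from $\Phi$, the function (4) consists of tridiagonal quadratic forms in $x$ and in $y$, and of a linear term in $(x_0,y_0)$. ■

We next hide the coordinates from the method. This is the resisting rotation of Nemirovsky and Yudin [12], in the form used in [1], except that $G$ may also depend on the queries.

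**Proposition 3.2** *Let $n\ge2\lceil k/\ell\rceil$ and*

$$\nu\ge\frac{18P}{h},\qquad \Lambda\ell^2\le\frac{P\kappa}{3h}. \tag{5}$$

*Suppose that, for every $\tau>0$, a rule assigns an admissible $G$ to each sequence $z^0,\ldots,z^{k-1}$ with $z^r\in V_r$, in such a way that $\nabla f_G(z^r)$ lies in $V_{r+1}$ and depends only on $z^0,\ldots,z^r$. Let $d_1,d_2\ge n\ell+k+2$ and $\bar\zeta\in\operatorname{int}\mathcal K$. Then, for every deterministic derivative-free method, there is $f\in\mathcal F(\mu,H,L)$ with $F(\zeta^*)=0$ and*

$$\|\zeta^k-\zeta^*\|\ge\tfrac38e^{-2\nu k/\ell}\|\bar\zeta-\zeta^*\|>0. \tag{6}$$

*If $G$ does not depend on the sequence, the same holds for deterministic first-order methods.*

*Proof* Choose $\tau$ so small that the closed ball of radius $\|z^*\|$ about $\bar\zeta$ lies in $\operatorname{int}\mathcal K$. Use coordinates $(\xi,\eta)$ centred at $\bar\zeta$. We construct matrices $U,U'$ with orthonormal columns $u_i,u_i'$ $(0\le i\le n\ell)$ and take

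$$f(\xi,\eta):=\frac H{3P}f_G(U^T\xi,U'^T\eta)+\frac\mu2\|(I-UU^T)\xi\|^2-\frac\mu2\|(I-U'U'^T)\eta\|^2. \tag{7}$$

By (5) and Proposition 3.1 (a), every such $f$ belongs to $\mathcal F(\mu,H,L)$.

When the method produces $\zeta^r=(\xi^r,\eta^r)$, where $0\le r\le k$, choose a unit vector $u_r$ orthogonal to $u_0,\ldots,u_{r-1}$ and to $\xi^0,\ldots,\xi^r$. Choose $u_r'$ likewise. At the end, choose the remaining columns orthogonal to all $k+1$ points. The dimensions are large enough for this.

Whatever the later choices are, $z^r:=(U^T\xi^r,U'^T\eta^r)$ is determined at step $r$ and lies in $V_r$. For $r<k$, the assumption shows that $\nabla f_G(z^r)$ is also determined and lies in $V_{r+1}$. Thus $F(\zeta^r)$ involves only columns that have already been chosen, and it can be returned to the method. If $G$ is fixed, the same is true of $f(\zeta^r)$. All answers therefore agree with the final function (7).

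By Proposition 3.1 (b), $F$ vanishes at the point with coordinates $(Ux^*,U'y^*)$. This point lies in $\mathcal K$, so it is $\zeta^*$. Now (6) follows from Proposition 3.1 (c). ■

It remains to find $G$. The choice $G=0$ fails: if $Z_i=0$ for all $i\ge j$, then $\partial\Phi/\partial s_j=t_{j-1}$, which reveals the next node. We must cancel this derivative while keeping $\Lambda$ small.

## 4. A lower bound for derivative-free methods

In this section, we cancel the unwanted derivative only at the queries. The key observation is that the planar field $(a,b)\mapsto(0,a)$, although not a gradient, agrees on any finite grid with the gradient of a function whose mixed derivative is at most one.

**Lemma 4.1** *Let $A,B\subset\mathbb R$ be non-empty sets with at most $N$ elements each. There is a function $\beta:\mathbb R^2\to\mathbb R$ with a Lipschitz gradient such that*

(a) *$\nabla\beta(a,b)=(0,a)$ for all $(a,b)\in A\times B$;*

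(b) *$|\beta(a,b)|\le|ab|$ and $\|\nabla\beta(a,b)\|\le\|(a,b)\|$ everywhere;*

(c) *$|\beta_{ab}|\le1$, $|\beta_{aa}|\le\pi N$ and $|\beta_{bb}|\le\pi N$.*

*Proof* Let $d_A,d_B$ be the distance functions to $A,B$. Define

$$\omega(a,b):=\frac{d_A(a)^2}{d_A(a)^2+d_B(b)^2},\qquad \beta(a,b):=\int_0^a\!\!\int_0^b\omega(a',b')\,db'\,da',$$

with $\omega=0$ on the finite set $A\times B$. By dominated convergence, $\beta$ is continuously differentiable, with

$$\partial_a\beta=\int_0^b\omega(a,b')\,db',\qquad \partial_b\beta=\int_0^a\omega(a',b)\,da' .$$

The first integrand vanishes if $a\in A$, and the second equals one almost everywhere if $b\in B$. This proves (a). Part (b) and the bound on $\beta_{ab}$ follow from $0\le\omega\le1$.

For $d>0$, split the line according to the nearest point of $B$ to obtain

$$\int_{\mathbb R}\left|\frac{\partial}{\partial d}\,\frac{d^2}{d^2+d_B(b')^2}\right|db'\le N\int_{\mathbb R}\frac{2d\,u^2}{(d^2+u^2)^2}\,du=\pi N .$$

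Since $d_A$ is $1$-Lipschitz, $\partial_a\beta$ is $\pi N$-Lipschitz in $a$. The same argument applied to $1-\omega$ bounds $\beta_{bb}$. ■

**Theorem 4.1** *There are absolute constants $C_0,C$ with the following property. Let $C_0\le h\le\kappa/C_0$ and $k\ge1$. Let $d_1,d_2$ be sufficiently large in terms of $k,\kappa,h$, and let $\bar\zeta\in\operatorname{int}\mathcal K$. Then, for every deterministic derivative-free method, there is $f\in\mathcal F(\mu,H,L)$ with $F(\zeta^*)=0$ and*

$$\|\zeta^k-\zeta^*\|\ge\frac13\exp\Big(-\frac{Ck}{\kappa^{1/3}h^{2/3}}\Big)\|\bar\zeta-\zeta^*\|>0 .$$

*Proof* With an absolute constant $C_1\ge4$ fixed below, take

$$\ell=\Big\lfloor\Big(\frac\kappa{3h}\Big)^{1/3}\Big\rfloor,\qquad P=C_1,\qquad\Lambda=C_1\ell,\qquad\nu=\frac{18C_1}h,\qquad n=2\lceil k/\ell\rceil .$$

Then (5) holds. If $C_0$ is large enough, we also have $\ell\ge1$ and $\nu\le1/C_1$.

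Given $z^0,\ldots,z^{k-1}$ with $z^r\in V_r$, say that $z^r$ belongs to *phase* $\lceil r/\ell\rceil$. For $1\le j\le n$, let $A_j$ consist of $0$ and the values of $w_j$ at the points of phase $j$. Define $B_j$ in the same way from $v_j$. These sets have at most $\ell+1$ elements. Let $\beta_j$ be the corresponding function from Lemma 4.1, put $e_j:=(w_j,v_j)$, and define

$$G:=\sum_{j=1}^nG_j,\qquad G_j:=\beta_j(e_j)\,\chi\Big(\frac{\nu\|Z_j\|}{\|e_j\|}\Big),$$

with $G_j=0$ when $e_j=0$.

We first show that $G$ is admissible. Regard $G_j$ as a function of $(e_j,\nu Z_j)\in\mathbb R^4$. Its second factor is smooth off the origin and homogeneous of degree zero. By Lemma 4.1 (b), its Hessian therefore differs from $\chi\nabla^2\beta_j$ by a matrix of norm at most $C$. Its gradient is Lipschitz and vanishes at the origin. Summing over $j$, we get

$$|G_{tt}[\dot t]|\le C\ell\|\dot w\|^2+C\nu^2\|\dot t\|^2,\qquad |G_{ss}[\dot s]|\le C\ell\|\dot v\|^2+C\nu^2\|\dot s\|^2,\qquad\|G_{ts}\|\le C .$$

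Hence Definition 3.1 (b)–(c) hold when $C_1$ is large enough. At $z^*$ we have $\nu\|Z_j\|/\|e_j\|=q>1/2$, so $G$ vanishes near $z^*$.

We next compute $\nabla\Phi$ at a point $z^r$ of phase $j\ge1$, where $Z_i=0$ for all $i\ge j$. We distinguish three cases for the term $w_is_i+G_i$.

*Case 1* $i>j$. All variables of the term vanish, and so does its gradient.

*Case 2* $i=j$. Since $Z_j=0$ and $e_j\in A_j\times B_j$, Lemma 4.1 (a) gives $\nabla G_j=w_j\nabla v_j$. This also holds when $e_j=0$. Consequently,

$$\nabla(w_js_j+G_j)=w_j\nabla s_j+w_j\nabla v_j=w_j\nabla s_{j-1},$$

which does not depend on the other elements of $A_j$ and $B_j$.

*Case 3* $i<j$. The term involves only $Z_0,\ldots,Z_{j-1}$ and is determined by earlier phases.

Also $\nabla\Phi=0$ at $z^0=0$. Thus $\nabla f_G(z^r)$ depends only on $z^0,\ldots,z^r$, and it lies in $V_{r+1}$ by Proposition 3.1 (d). Proposition 3.2 applies, and $\ell/\nu\ge c\,\kappa^{1/3}h^{2/3}$. ■

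## 5. A lower bound in the presence of function values

The value of $\beta_j$ at a query depends on later queries, so the preceding proof does not cover first-order methods. We now construct one fixed $G$ with the property

$$Z_i=0\ \text{ for all }i\ge j\quad\Longrightarrow\quad\partial\Phi/\partial Z_i=0\ \text{ for all }i\ge j. \tag{8}$$

We will switch off the product $t_{j-1}s_j$ wherever the following nodes are small compared with $t_{j-1}$. This creates curvature of the wrong sign, which is repaired by the function in the next lemma. Like Pogorelov's examples [15], that function is flat along an axis and curved in the axial direction away from it.

**Lemma 5.1** *For $0<\delta\le1/4$ and any $d\ge1$, there is a function $\Theta_\delta(W,b)$ on $\mathbb R^d\times\mathbb R$, smooth off the origin and positively homogeneous of degree two, such that*

(a) *$\nabla\Theta_\delta=0$ where $b=0$, and $\Theta_\delta=0$ where $\|W\|<2\delta|b|$;*

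(b) *$|(\Theta_\delta)_{bb}|\le C$, $\|(\Theta_\delta)_{Wb}\|\le C$ and $\|(\Theta_\delta)_{WW}\|\le C/\delta$;*

(c) *$(\Theta_\delta)_{bb}\ge\mathbf 1[\,|b|\le\|W\|\,]-C\delta$.*

*Proof* Put $\theta(\sigma):=3(\sqrt{1+\sigma^2}-1)\chi(\delta|\sigma|)$ and $\Theta_\delta(W,b):=\|W\|^2\theta(b/\|W\|)$, with $\Theta_\delta(0,b):=0$. The function $\theta$ is supported in $|\sigma|\le1/(2\delta)$, and $\theta(0)=\theta'(0)=0$. This gives (a). Moreover,

$$|\theta|\le3|\sigma|,\qquad|\theta'|\le C,\qquad\big|\theta''-3(1+\sigma^2)^{-3/2}\chi(\delta|\sigma|)\big|\le C\delta,$$

and in particular $|\sigma\theta''|\le C$. With $\sigma=b/\|W\|$, the $bb$ block equals $\theta''$, and the $Wb$ block has norm $|\theta'-\sigma\theta''|$. The eigenvalues of the $WW$ block are among $2\theta-\sigma\theta'$ and $2\theta-2\sigma\theta'+\sigma^2\theta''$. Parts (b) and (c) follow, since $3\cdot2^{-3/2}>1$. ■

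**Proposition 5.1** *There are absolute constants $C_2,m_0$ with the following property. Let $m\ge m_0$ be an integer dividing $n$, and let*

$$P=C_2\log^2m,\qquad\Lambda=Pm,\qquad\nu=P/m^2. \tag{9}$$

*Then there is an admissible $G$ that satisfies (8) for every $j$.*

*Proof* Split the indices $1,\ldots,n$ into consecutive windows of length $m$. The function $G$ is a sum of one term $\widehat G$ for each window. Within a window, renumber the nodes as $Z_1,\ldots,Z_m$, and let $Z_0$ be the preceding node. Put $p:=2\lceil\log_2(2m)\rceil$ and

$$\rho_j:=\Big(\sum_{i=j}^m(t_i^p+s_i^p)\Big)^{1/p},\qquad g_j:=t_{j-1}s_j\,\chi\Big(\frac{\rho_j}{|t_{j-1}|}\Big),\qquad W_i:=(w_1,\ldots,w_i),$$

with $g_j=0$ when $t_{j-1}=0$. As a function of $(t_{j-1},Z_j,\ldots,Z_m)$, each $g_j$ is smooth off the origin and homogeneous of degree two. Define

$$T:=\Theta_{1/m}(W_m,t_m)-\Theta_{1/m}(W_m,s_m)+\sum_{i=1}^m\Big[\Theta_{1/m^2}\Big(\frac{W_i}m,t_i\Big)-\Theta_{1/m^2}\Big(\frac{W_i}m,s_i\Big)\Big],$$

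$$\widehat G:=-\sum_{j=1}^mg_j+C_3p^2\,T .$$

The constants will be chosen in the order $C_3,C_2,m_0$.

*Step 1: property (8).* A window whose variables all vanish contributes zero gradient. A window lying entirely before the index $j$ in (8) does not involve the nodes in question. So consider a window in which $Z_j=\cdots=Z_m=0$ for some $1\le j\le m$.

For $i>j$, the gradient of $w_is_i-g_i$ vanishes because all its variables do. For $i=j$, the gradient of

$$w_js_j-g_j=-t_js_j+t_{j-1}s_j\big(1-\chi(\rho_j/|t_{j-1}|)\big)$$

also vanishes. Indeed, either $t_{j-1}=0$ and all variables vanish, or the second summand is locally zero. For $i<j$, the term $w_is_i-g_i$ is even in each coordinate of $Z_j,\ldots,Z_m$, so its derivatives in those coordinates vanish.

Finally, a term of $T$ with index $i\ge j$ has zero gradient by Lemma 5.1 (a). A term with index $i<j$ does not involve $Z_j,\ldots,Z_m$.

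*Step 2: $G$ vanishes near $z^*$.* Take $m_0\ge4$ so large that $\nu<m^{-3/2}$ for $m\ge m_0$. At $z^*$ we have $\rho_j\ge t_j=qt_{j-1}>t_{j-1}/2$, so each $g_j$ is locally zero. Also $t_i=s_i\ge q^mt_0\ge t_0/2$, and hence

$$\|W_i\|\le\sqrt m\,\nu t_0<2t_i/m .$$

By Lemma 5.1 (a), $T$ is locally zero.

*Step 3: the Hessians of the $g_j$.* It suffices to consider points at which no $t_i$ or $s_i$ vanishes. Call $j$ *active* if $\rho_j\le|t_{j-1}|/2$. If $j$ is not active, then $g_j$ is locally zero. If $j<j'$ are both active, then $|t_{j'-1}|\le\rho_j$, and therefore

$$|t_{j'-1}|\le|t_{j-1}|/2,\qquad\rho_{j'}\le\rho_j/2. \tag{10}$$

Let $j$ be active, and let $u$ range over the coordinates of $Z_j,\ldots,Z_m$. Along a straight line, $\ddot\rho_j\ge0$ and

$$\rho_j\ddot\rho_j+(p-1)\dot\rho_j^2=(p-1)\sum_u(u/\rho_j)^{p-2}\dot u^2 .$$

On the set $|b|\le\rho\le|a|/2$, the function $ab\,\chi(\rho/|a|)$ has bounded second derivatives in $(a,b,\rho)$, and its derivative in $\rho$ is at most $C\rho$ in absolute value. The chain rule now gives, for any direction $\dot Z$,

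$$|\nabla^2g_j[\dot Z]|\le Cp\,Q_j,\qquad Q_j:=\dot t_{j-1}^2+\dot s_j^2+\sum_u(u/\rho_j)^{p-2}\dot u^2. \tag{11}$$

The diagonal forms $Q_j$ have two properties.

(i) The coefficients of one $Q_j$ sum to at most $2+(2m)^{2/p}\le4$, by Hölder's inequality.

(ii) The coefficients of one coordinate, summed over all active $j$, total at most $1+\sum_{i\ge0}4^{-i}\le3$, by (10).

In particular, (11) and (ii) imply $\|\nabla^2\sum_jg_j\|\le Cp$.

We also need a sharper estimate. For a direction $\dot t$, with $\dot s=0$, put

$$E:=m\sum_{i=1}^m\dot w_i^2+\frac1{m^2}\sum_{i=1}^m\dot t_i^2,$$

$$M:=\mathbf 1\big[|t_m|\le\|W_m\|\big]\,\dot t_m^2+\sum_{i=1}^m\mathbf 1\big[|t_i|\le\|W_i\|/m\big]\,\dot t_i^2 .$$

We claim that

$$\sum_j|(g_j)_{tt}[\dot t]|\le Cp^2(M+E). \tag{12}$$

There is nothing to prove if no index is active. Otherwise, let $j_1<j_2<\cdots$ be the active indices and put $a:=|t_{j_1-1}|$. Every coordinate of $Z_{j_1},\ldots,Z_m$ is at most $a/2$ in absolute value. Thus $\|W_i\|\ge|w_{j_1}|\ge a/2$ for all $i\ge j_1$. In particular $|t_m|,|s_m|\le\|W_m\|$, so

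$$\max_{0\le i\le m}\dot t_i^2\le2\dot t_m^2+2m\sum_{i=1}^m\dot w_i^2\le2(M+E).$$

By (11) and (i), the first $p$ active indices contribute at most $Cp^2(M+E)$ to (12).

For $r>p$, every variable of $g_{j_r}$ has an index $i\ge j_1$. By (10), its absolute value is at most

$$2^{-p}a\le\frac a{2m}\le\frac{\|W_i\|}m .$$

By (11) and (ii), all these active indices together contribute at most $CpM$. This proves (12). The same argument applies to a direction $\dot s$, with $t,\dot t,\dot w$ replaced by $s,\dot s,\dot v$ in $E$ and $M$, and with $W_i$ unchanged.

*Step 4: the Hessian of $T$.* Lemma 5.1 and Young's inequality give

$$\nabla^2\Theta_\delta[(\dot W,\dot b)]\ge\mathbf 1\big[|b|\le\|W\|\big]\,\dot b^2-C\big(\delta\dot b^2+\|\dot W\|^2/\delta\big).$$

In a direction $\dot t$, each subtracted term of $T$ contributes at least $-C\|\dot W\|^2/\delta$. Averaging the inequality $\dot t_m^2\le2\dot t_i^2+2m\sum_l\dot w_l^2$ over $1\le i\le m$ shows that $\dot t_m^2/m\le2E$. Summing the terms of $T$, we obtain

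$$T_{tt}[\dot t]\ge M-CE .$$

In a direction $\dot s$, the vectors $W_i$ are constant and only the subtracted terms vary. Hence $-T_{ss}[\dot s]\ge M-CE$ for the corresponding $M$ and $E$.

Choose $C_3$ larger than the constant in (12). Then $\widehat G_{tt}[\dot t]\ge-Cp^2E$ and $\widehat G_{ss}[\dot s]\le Cp^2E$. Summing over the windows gives Definition 3.1 (b) when $C_2$ is large enough.

Finally, Lemma 5.1 (b) gives $\|T_{tt}\|\le Cm$ and $\|T_{ss}\|\le C$, as well as

$$|\dot t^{\,T}T_{ts}\dot s|\le C\|\dot W_m\|\Big(|\dot s_m|+\frac1m\sum_{i=1}^m|\dot s_i|\Big)\le C\|\dot t\|\|\dot s\| .$$

Each node occurs in at most two windows. Together with $\|\nabla^2\sum_jg_j\|\le Cp$, this yields $\|G_{tt}\|,\|G_{ss}\|\le Cp^2m$ and $\|G_{ts}\|\le Cp^2$. Thus Definition 3.1 (c) also holds when $C_2$ is large enough. ■

**Theorem 5.1** *There are absolute constants $C_0,C$ with the following property. Let $C_0\le h\le\kappa^{2/3}$ and $k\ge1$. Let $d_1,d_2$ be sufficiently large in terms of $k,\kappa,h$, and let $\bar\zeta\in\operatorname{int}\mathcal K$. Then, for every deterministic first-order method, there is $f\in\mathcal F(\mu,H,L)$ with $F(\zeta^*)=0$ and*

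$$\|\zeta^k-\zeta^*\|\ge\frac13\exp\Big(-\frac{Ck\log^2h}{\sqrt\kappa\,h^{1/4}}\Big)\|\bar\zeta-\zeta^*\|>0 .$$

*Proof* Take $m=\lfloor\sqrt{h/18}\rfloor$, the parameters (9), and $\ell=\lfloor\sqrt{\kappa/(3hm)}\rfloor$. Let $n\ge2\lceil k/\ell\rceil$ be a multiple of $m$. If $C_0$ is large enough, then $m\ge m_0$. Since $\kappa/h\ge\sqrt h\ge3m$, we have $\ell\ge1$, and (5) holds by construction.

Let $G$ be given by Proposition 5.1. By (8) and Proposition 3.1 (d), $\nabla f_G$ maps each $V_r$ into $V_{r+1}$. Hence Proposition 3.2 applies to first-order methods, and

$$\frac\ell\nu=\frac{\ell m^2}P\ge c\,\frac{\sqrt\kappa\,h^{1/4}}{\log^2h}. \qquad ■$$

*Remark 5.1*

(a) The proofs use only that $\mathcal K$ contains a ball about $\bar\zeta$. Both theorems therefore hold for variational inequalities over any closed convex set with non-empty interior, including unconstrained saddle point problems. The constants do not depend on the number or the sizes of the cones.

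(b) Our instances have Lipschitz $F$, but they can be made infinitely differentiable. Apply the construction with $(2\mu,H/2,L/2)$, enlarging $C_0$ and $C$, and mollify $f$. Then restore its values and gradients at the finitely many queries by adding affine functions multiplied by fixed bump functions with disjoint supports. As the mollification radius tends to zero, these corrections tend to zero in $C^2$, and the zero of $F$ tends to $\zeta^*$. The difference between $3/8$ in (6) and $1/3$ in the theorems absorbs the change.

## 6. The cost of nonlinear coupling

We now compare the two theorems with the bilinear complexity $\sqrt\kappa+h$. Let $C_0$ be large enough for both.

**Corollary 6.1** *Suppose that $R:=\min\{H/\mu,\,L/H\}\ge C_0$ and $0<\epsilon\le1/9$. Suppose that a deterministic derivative-free method, started in $\operatorname{int}\mathcal K$, guarantees $\|\zeta^k-\zeta^*\|\le\epsilon\|\bar\zeta-\zeta^*\|$ on $\mathcal F(\mu,H,L)$ for arbitrarily large $d_1,d_2$. Then*

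$$k\ge c\,(\sqrt\kappa+h)\,\frac{R^{1/4}}{\log^2R}\,\log\frac1\epsilon .$$

*Proof* Note that $\log(1/(3\epsilon))\ge\frac12\log(1/\epsilon)$. If $h\le\sqrt\kappa$, then $R=h$ and Theorem 5.1 gives the result. Otherwise $R=\kappa/h$, and Theorem 4.1 applies with $\kappa^{1/3}h^{2/3}=hR^{1/3}$. ■

Thus these methods can attain the bilinear complexity only if $H$ is within a constant factor of $\mu$ or of $L$. Table 1 lists the exponents of $\kappa$ for several values of $h$.

Table 1. Exponent of $\kappa$ in the number of evaluations per digit, for unconstrained problems and ignoring logarithms.

| $h$ | Bilinear coupling | Theorem 5.1 | Theorem 4.1 | Upper bound [17] |
|---|---|---|---|---|
| $\kappa^{1/4}$ | 1/2 | 9/16 | 1/2 | 5/8 |
| $\kappa^{1/2}$ | 1/2 | 5/8 | 2/3 | 3/4 |
| $\kappa^{3/4}$ | 3/4 | not applicable | 5/6 | 7/8 |

The effect persists without strong monotonicity.

**Corollary 6.2** *Let $L\ge C_0H$ and $k\ge C_0(L/H)^{1/3}$. Let $d_1,d_2$ be sufficiently large and $\bar\zeta\in\operatorname{int}\mathcal K$. For every deterministic derivative-free method with output $\zeta^k\in\mathcal K$, there is a convex–concave $f$ satisfying Definition 2.1 (b)–(c), with a unique solution $\zeta^*\ne\bar\zeta$ of (1), such that*

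$$\min\big\{\|F(\zeta^k)-\sigma\|:\ \sigma\in\mathcal K,\ \langle\sigma,\zeta^k\rangle=0\big\}\ge c\,\frac{(LH^2)^{1/3}}{k}\,\|\bar\zeta-\zeta^*\| .$$

*Proof* Apply Theorem 4.1 with $\mu=(LH^2)^{1/3}/k$, for which $h\ge C_0$ and $\kappa^{1/3}h^{2/3}=k$. Since $F(\zeta^*)=0$ and $\mathcal K$ is self-dual, every $\sigma$ in the minimum satisfies

$$\langle F(\zeta^k)-\sigma,\ \zeta^k-\zeta^*\rangle\ge\mu\|\zeta^k-\zeta^*\|^2+\langle\sigma,\zeta^*\rangle\ge\mu\|\zeta^k-\zeta^*\|^2 .$$

The Cauchy–Schwarz inequality completes the proof. ■

In particular, no such method has a dimension-free residual bound of order $(L/k^2+H/k)\|\bar\zeta-\zeta^*\|$ for general convex–concave $f$. The smoothness within the blocks must enter the $1/k$ term.

## 7. Conclusions

We have shown that, for deterministic methods in high dimension, nonlinear coupling between two blocks can be polynomially more expensive than bilinear coupling of the same strength. For derivative-free methods this holds whenever $h=\kappa^\gamma$ with $0<\gamma<1$. For methods that also use function values, we have proved it for $0<\gamma<2/3$.

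The exact complexity remains open. For $H=\sqrt{L\mu}$ and no constraints, the deterministic derivative-free exponent lies between $2/3$ and $3/4$. Our theorems do not cover randomized methods or methods that evaluate the Jacobian of $F$. Since the proof of Theorem 4.1 relies on both determinism and the absence of function values, it would be interesting to know whether randomization or function values can improve the exponent.
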